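# Market Making in a Live Order Book: Optimal Revenue and Optimal Regret Against a Clairvoyant Trader

Claude

*Autonomous unpublished manuscript*

**Abstract.** In recent learning models of market making, takers who reject the maker's quotes post their valuations in a limit order book (LOB). The maker observes these orders, but they never trade. We study the problem in which they do: rejected takers stay in the book and compete with the maker under price priority, as in the Stigler–Luckock model. The benchmark is a clairvoyant trader, who knows all $T$ rounds of order flow in advance and may use any strategy with inventory at most $H$.

We first solve the control problem. For every valuation distribution, we give a closed formula for the best revenue rate attainable with sublinear inventory, and show that foresight does not increase it. For uniform valuations the rate is $1/8$, so a strategy of Kelly and Yudovina is optimal among all strategies. We then give a polynomial-time algorithm that does not know the distribution, keeps its inventory below $2H+\widetilde O(\sqrt T)$, and has regret $\widetilde O(\sqrt T+\min\{H,T^{2/3}\})$ against the clairvoyant trader. For every $H$ this is optimal up to logarithmic factors, even among learners with full feedback and unlimited inventory.

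## 1 Introduction

On an exchange, the customers whom a market maker turns away become her competitors. A seller who refuses her bid leaves an ask in the book. Until that ask is executed, she cannot sell at a higher price. Each quote therefore changes the market she will face later.

Maran, Restelli and Stradi [MRS26] study revenue maximization under inventory constraints when the book is a source of feedback. They obtain $\widetilde O(\sqrt T)$ regret against the best fixed bid–ask pair, with $\widetilde O(\sqrt T)$ inventory. Their feedback is motivated by takers who post orders in the hope of a later execution, but their model never executes these orders. We keep their valuations, feedback and inventory constraints, and let the posted orders trade. This changes the attainable revenue by a term linear in $T$, in either direction (Section 5.3).

### 1.1 The Model

In each round $t\in[T]$, a seller and then a buyer submit unit limit orders at their valuations $V^{\rm sell}_t$ and $V^{\rm buy}_t$. The pairs are i.i.d. from an unknown distribution, which may have atoms and arbitrary correlation. An incoming order trades with the best compatible order in the book, and rests in the book if there is none. Between arrivals, the maker may submit and cancel orders freely. She must finish with zero inventory.

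Let $\mathrm{OPT}_H$ be the supremum of the revenue that such a trader can earn *on the realized order flow*, with inventory in $[-H,H]$ at all times. A learner with revenue $\mathrm{Rev}$ has regret $R_T=\mathrm{OPT}_H-\mathrm{Rev}$.

> **Research Question:** How much can a market maker earn when the book competes with her, and can she learn to earn it?

### 1.2 Related Work

**Market making.** Abernethy and Kale [AK13] and Cesa-Bianchi et al. [CCCFP25] study regret with exogenous market prices. LOB feedback was introduced in [MR26] and developed in [VSM26, MRS26]. We take from this line of work the observation that narrowing the quotes monotonically keeps past feedback usable. In [CCCFP26] the *maker's* orders persist and execute against an exogenous price path. In none of these models do rejected takers compete with the maker.

**Order book models.** Our book is a discrete-time version of the model of Stigler [Sti64] and Luckock [Luc03], analyzed in [Swa18, KY18]. Peržina and Swart [PS18] add makers who follow a prescribed rule. The closest work is by Kelly and Yudovina [KY18]. For known distributions, they evaluate fixed quotes, sniping of resting orders, and mixtures of the two. With uniform valuations, the best fixed quotes earn at rate about $0.054$, and a mixture reaches $1/8$. Our rule for executing a plan is a time-varying form of their mixed strategy. To our knowledge, the optimum over all strategies was not known, and neither was any learning guarantee.

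**Online learning with irreversible decisions.** Monotonicity constraints are known to slow down bandit learning [Che21]. Here monotonicity arises from price priority, and it is costly even with full feedback. Our schedule of $O(\log\log T)$ epochs follows [CDS13].

### 1.3 Technical Challenges

**On the benchmark.** The state of the market is the whole book. A clairvoyant trader can also use the book as storage, by leaving orders in it that she intends to execute later. These orders do not count towards her inventory, so it is not evident that the limit $H$ restricts her much.

**On irreversibility.** Narrowing the spread is free. Widening it again requires executing every order that has accumulated inside the wider spread. Early mistakes are therefore expensive to undo, while early estimates are too coarse to choose a strategy for the whole horizon.

### 1.4 Overview of the Results

Let $F(x)=\mathbb P(V^{\rm sell}_t\le x)$ and $S(x)=\mathbb P(V^{\rm buy}_t\ge x)$. Define the supply and demand curves by
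$$s(u)=\inf\{x:F(x)>u\},\qquad v(u)=\sup\{x:S(x)>u\}\qquad(0\le u<1),$$
with $s(1)=1$ and $v(1)=0$.

#### Main Results of Section 5

**Theorem (informal version of Theorem 5.2).** *If $\widetilde\Omega(\sqrt T)\le H=o(T)$, then $\mathrm{OPT}_H/T$ converges in probability to*
$$\Phi^*=\sup_{q:\,v(q)<s(q)}\ \int_0^q\Big[\min\{v(u),s(q)\}-\max\{s(u),v(q)\}\Big]\,du .$$

The maker serves the best fraction $q$ of each side, and the first rejected orders bound her prices.

#### Main Results of Section 6

**Theorem (informal version of Theorems 6.3 and 6.5).** *For every $H\in[1,T]$, a polynomial-time algorithm with LOB feedback and inventory at most $2H+\widetilde O(\sqrt T)$ attains, with high probability,*
$$R_T\le\widetilde O\big(\sqrt T+\min\{H,T^{2/3}\}\big).$$
*No online algorithm improves this rate by more than logarithmic factors.*

At $H=\sqrt T$ these are the regret and inventory rates of [MRS26], now in a live book and against every strategy in hindsight. In markets without a duality gap, including the uniform one, $\widetilde O(\sqrt T)$ regret and inventory are attainable against a clairvoyant with *unlimited* inventory (Corollary 6.4).

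## 2 Techniques and Proofs at a Glance

**From strategies to plans.** Fix any strategy and consider the best orders that it never executes. They determine which takers trade, and they bound all later prices. The fractions $f_t$ and $g_t$ of sellers and buyers that they admit are nonincreasing. We call such a sequence a *plan*.

It remains to rule out storage in the book. While the seller threshold is constant, the buyer threshold can only fall, so the cumulative excess of admitted sellers is convex in time. Whenever the seller threshold falls, price priority forces the stock of stored sellers to be empty. Convexity then bounds the excess at all intermediate times.

**Learning a plan.** Two plans can exchange their tails at a cost of the order of the inventory limit. The optimal value is therefore almost concave in the number of rounds. Its slope, the marginal value of one round, can be estimated about as accurately as a single round's revenue.

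In each epoch, the algorithm charges slightly less than this slope for each round. It narrows the spread only as far as needed to fill the epoch at that charge. Undercharging ensures that it forfeits only a short part of the optimal plan. That part is replaced by running the rest of the plan slightly more slowly, which takes slightly more inventory.

## 3 Preliminaries

As in [MRS26], $V^{\rm sell}_t\in(0,1]$ and $V^{\rm buy}_t\in[0,1)$. We assume $T\ge16$. All constants in $O(\cdot)$ are absolute.

### 3.1 The Book and the Feedback

The book starts empty, and all prices lie in $[0,1]$. An incoming sell order with limit $p$ trades with the highest resting bid, at that bid's price, if this price is at least $p$. Otherwise it rests. Buy orders are symmetric. Hence every resting bid is strictly below every resting ask. Takers do not cancel, except in Proposition 5.3.

At equal prices the maker is served first, which stands in for an arbitrarily small price improvement. Our upper bounds on revenue hold for every tie-breaking rule.

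The maker sees the book and her own trades. She thus sees a valuation when the taker does not trade on arrival, which is LOB feedback.

Trades between takers cancel in the following identities. The maker's revenue is the total paid by buyers minus the total received by sellers. Her inventory $I$ is the number of executed sellers minus the number of executed buyers.

### 3.2 Ranks and the Good Event

Let $\xi_t$ be independent uniform variables, which the learner can draw herself. The *rank* of seller $t$ is
$$X_t=(1-\xi_t)F(V_t^{\rm sell}-)+\xi_tF(V_t^{\rm sell}).$$
Define the rank $Y_t$ of buyer $t$ in the same way from $S$. Ranks are uniform on $(0,1)$, and almost surely $V_t^{\rm sell}=s(X_t)$ and $V_t^{\rm buy}=v(Y_t)$. A smaller rank means a more eager taker. Two ranks on the same side can be compared from the valuations and the $\xi$'s, without knowing $F$ or $S$. We discard the null event that two ranks on one side coincide or that some rank is dyadic.

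Fix $\delta\in(0,1)$. For a large constant $C_0\ge1$, put
$$\Lambda=C_0\log^{3/2}(T/\delta),\qquad \Gamma=\Lambda\sqrt T .$$
An *initial segment* is a set $[0,x)$ or $[0,x]$ in $[0,1]$.

**Definition 3.1 (Good event).** The good event holds if, for every $n$, every interval of $n$ rounds and every nonincreasing sequence of initial segments $A_t$,
$$\Big|\sum_t\big(\mathbb I(X_t\in A_t)-|A_t|\big)\Big|\le\Lambda\sqrt n,$$
and the same holds for $Y_t$.

**Proposition 3.2.** *The good event has probability at least $1-\delta$.*

The proof is in Appendix A. The event is uniform over sequences, so it applies to thresholds that depend on the entire order flow.

It also controls payments. For nonincreasing $(f_t)$ and $(g_t)$ on an interval of $n$ rounds,
$$\Big|\sum_t\Big(\max\{s(X_t),v(g_t)\}\,\mathbb I(X_t<f_t)-\int_0^{f_t}\max\{s(u),v(g_t)\}\,du\Big)\Big|\le2\Lambda\sqrt n.\tag{1}$$
Indeed,
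$$\max\{s(u),v(g_t)\}\,\mathbb I(u<f_t)=\mathbb I(u<f_t)-\int_0^1\mathbb I\big(u<f_t,\ s(u)\le x,\ v(g_t)\le x\big)\,dx,$$
and for each $x$ the last indicator describes nonincreasing initial segments. The same bound holds for the payments $\min\{v(Y_t),s(f_t)\}\mathbb I(Y_t<g_t)$, by integrating $\mathbb I(u<g_t,\ v(u)>x,\ s(f_t)>x)$ over $x$.

## 4 Preliminary Results: Plans and the Surrogate Objective

A *state* is a pair $(f,g)\in[0,1]^2$ with $v(g)<s(f)$. Pairs are ordered coordinatewise. Any pair above a state is a state, and $\mathbf 1=(1,1)$ is a state. Define
$$\rho(f,g)=\int_0^g\min\{v(u),s(f)\}\,du-\int_0^f\max\{s(u),v(g)\}\,du.\tag{2}$$
Thus $\Phi^*$ is the supremum of $\rho(q,q)$ over states $(q,q)$. Writing $f=\int_0^f1\,du$ shows that
$$\rho(f,g)+f\ \text{ lies in }[0,2]\text{ and is nondecreasing in both coordinates.}\tag{3}$$

**Definition 4.1 (Plan and surrogate objective).** A *plan* $\gamma$ of length $|\gamma|=n$ is a nonincreasing sequence of states $(f_t,g_t)_{t\le n}$. With $d_t=f_t-g_t$ and $h\ge0$, let
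$$\kappa_h(\gamma)=\min\Big\{\sum_{t=1}^n|d_t-z_t+z_{t-1}|\ :\ z_0=z_n=0,\ |z_t|\le h\Big\},$$
$$U_h(\gamma)=\sum_{t=1}^n\rho(f_t,g_t)-\kappa_h(\gamma).$$
For a state $P$, let $W_h(P,n)$ be the supremum of $U_h(\gamma)$ over plans of length $n$ with $\gamma\le P$, meaning that all their states are at most $P$.

The penalty $\kappa_h$ is the least volume of corrective trades that keeps the expected inventory in $[-h,h]$ and brings it back to zero. It is nonincreasing in $h$ and $1$-Lipschitz in $(d_t)$ for the $\ell_1$ norm.

**Lemma 4.2.**

(a) *If the concatenation $\gamma\gamma'$ is a plan, then $0\le U_h(\gamma\gamma')-U_h(\gamma)-U_h(\gamma')\le2h$.*

(b) *$|\sum_td_t|\le\kappa_h(\gamma)\le\sum_t|d_t|$.*

(c) *If $n=r|\gamma|$ is an integer and $r\ge1$, some plan $\gamma'$ of length $n$ uses only states of $\gamma$ and has $U_{rh+1}(\gamma')\ge rU_h(\gamma)-3$.*

*Proof.* For (a), two feasible sequences $z$ can be concatenated. Conversely, resetting $z$ to zero at the junction costs at most $2h$. For (b), use the triangle inequality and the choice $z\equiv0$.

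For (c), let $\gamma'_t=\gamma_{\lceil t/r\rceil}$. Extend any sequence $(x_i)$ to the step function $x(y)=x_{\lceil y/r\rceil}$ on $(0,n]$. If $x$ is nonincreasing with values in $[0,b]$, then
$$0\le\int_0^jx(y)\,dy-\sum_{t\le j}x(t)\le b\qquad\text{for all }j\le n.$$
Apply this to $f$, $g$ and $\rho+f$. The sum of $\rho$ along $\gamma'$ is at least $r$ times its sum along $\gamma$, minus $2$. Also $\sum_{t\le j}d(t)$ is within $1$ of $\int_0^jd$.

Let $z$ attain $\kappa_h(\gamma)$, let $c_i=d_i-z_i+z_{i-1}$, and set $z'_j=\sum_{t\le j}d(t)-\int_0^jc$. The function $\int_0^y(d-c)$ linearly interpolates the values $rz_i$. So $|z'_j|\le rh+1$ and $|z'_n|\le1$. After resetting $z'_n$ to zero, the penalty is at most $\int_0^n|c|+1=r\kappa_h(\gamma)+1$. ∎

### 4.1 Executing a Plan

> **Algorithm 1: Plan Execution.** *Input:* a plan of length $T$, revealed round by round, and an integer $\alpha\ge0$.
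>
> In round $t$:
> 1. Before each arrival, quote one unit at the bid $v(g_t)$ and one at the ask $s(f_t)$. Withdraw the quotes after the arrival.
> 2. If the seller rests and $X_t<f_t$, immediately buy at the best ask. If the buyer rests and $Y_t<g_t$, immediately sell at the best bid.
> 3. If $|I|>\alpha$ at the end of the round, trade one unit against the book to reduce $|I|$.
>
> After round $T$, close the position against the book.

**Proposition 4.3.** *Algorithm 1 always keeps $|I|\le\alpha+1$ and ends with zero inventory. On the good event, if $\alpha\ge h+2\Gamma$, it earns at least $U_h(\gamma)-6\Gamma$.*

*Proof.* Call the trades in lines 1 and 2 *scheduled*, and the others *forced*. By induction and monotonicity, all asks left by takers are at least $s(f_t)$, and all bids left by takers are at most $v(g_t)$.

A seller with valuation at most $v(g_t)<s(f_t)$ has $X_t<f_t$ and hits the maker's bid. Any other seller rests, and if $X_t<f_t$ his limit is the best ask. So the scheduled purchase occurs exactly when $X_t<f_t$, at price $\max\{s(X_t),v(g_t)\}$. Sales are symmetric. By (1), scheduled trades earn at least $\sum_t\rho(f_t,g_t)-4\Gamma$.

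Every trade involves the maker. After round $t$, the number of resting bids is $t$ minus her sales, which is at least $I$. Likewise, at least $-I$ asks rest. Forced trades are therefore always possible, and the inventory claims follow.

Each forced trade costs at most $1$, so it remains to count them. Let $x_t$ be the scheduled net purchase in round $t$. Let $z$ attain $\kappa_h(\gamma)$, let $c_t=d_t-z_t+z_{t-1}$, and put
$$y_t=\sum_{j\le t}(x_j-c_j)=z_t+\sum_{j\le t}(x_j-d_j).$$
On the good event, $|y_t|\le\alpha$ and $|y_T|\le2\Gamma$. In round $t$, the difference $I-y$ changes by $c_t$ before line 3. A trade in line 3 reduces $|I-y|$ by one. Closing the position takes at most $|I-y_T|+2\Gamma$ trades. Hence there are at most $\kappa_h(\gamma)+2\Gamma$ forced trades. ∎

### 4.2 The Value of Time Is Almost Concave

The *height* of $(f,g)$ is $\max\{f,g\}$. For $P=(f_P,g_P)$, write $P\wedge q=(\min\{f_P,q\},\min\{g_P,q\})$.

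**Lemma 4.4 (Cutting).** *Let $\gamma\le P$ be a plan whose first $a$ states have height at least $q$ and whose other states have height at most $q$. By raising some states, while staying below $P$, one obtains a plan $\gamma^+\gamma^-$ with $|\gamma^+|=a$ and*
$$\gamma^+\ge P\wedge q\ge\gamma^-,\qquad U_h(\gamma^+)+U_h(\gamma^-)\ge U_h(\gamma)-6h.$$

*Proof.* Say that a state *straddles* $q$ if $\min\{f,g\}<q\le\max\{f,g\}$. Such states are consecutive. Suppose there are some, and that the first has $g<q\le f$; the other case is handled in the same way. By monotonicity, all of them have $f>g$.

Take the maximal run of consecutive states with $f>g$ that contains them. Replace each $(f,g)$ in this run by $P\wedge f=(f,\min\{g_P,f\})$. The result is still nonincreasing, because the state preceding the run, if any, has $g\ge f$.

By Lemma 4.2(b), the original run has value $\sum(\rho-|d|)$, and the new run has value at least the corresponding sum. Raising the smaller coordinate by $x$ towards the larger one lowers $|d|$ by $x$. By (3), it lowers $\rho$ by at most $x$. So the run loses no value, and by Lemma 4.2(a) the plan loses at most $4h$.

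Now split after $a$ states, losing at most $2h$ more. Heights have not changed. Each of the first $a$ states either has both coordinates at least $q$, or equals $P\wedge f$ with $f\ge q$. Each remaining state is below both $P$ and $(q,q)$. ∎

**Lemma 4.5 (Concavity).** *Fix a state $P$ and a pair $P_0\le P$. For $k=0,\dots,n$, let $M(k)$ be the supremum of $U_h(\gamma)$ over plans of length $k$ with $P_0\le\gamma\le P$. The least concave majorant $\overline M$ of $M$ satisfies $\overline M\le M+12h$.*

*Proof.* Let $k_1<k<k_2$, where $k_1,k_2$ are consecutive points with $M=\overline M$. Take any two plans $\gamma_1,\gamma_2$ in the class, of lengths $k_1,k_2$. Merge their states in order of nonincreasing height, preserving the order within each plan.

Suppose the first $j$ entries contain $a_i$ states of $\gamma_i$. As $j$ grows, $a_1+k_2-a_2$ moves from $k_2$ to $k_1$ in steps of $\pm1$. Choose $j$ where it equals $k$. Apply Lemma 4.4 to both plans, with $q$ the height of the $j$-th entry.

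The plans $\gamma_1^+\gamma_2^-$ and $\gamma_2^+\gamma_1^-$ belong to the class and have lengths $k$ and $k'=k_1+k_2-k$. Taking suprema over $\gamma_1,\gamma_2$ gives
$$M(k)+M(k')\ge M(k_1)+M(k_2)-12h=\overline M(k)+\overline M(k')-12h.$$
The claim follows because $M(k')\le\overline M(k')$. ∎

Neither proof creates new coordinate values. Both lemmas therefore remain true when all coordinates are restricted to a grid $\{0,1/N,\dots,1\}$.

## 5 The Optimal Revenue

### 5.1 Every Strategy Is Dominated by a Plan

**Theorem 5.1.** *On the good event, if $h\ge H+6\Gamma+2$, then $\mathrm{OPT}_H\le W_h(\mathbf 1,T)+6\Gamma+2$.*

*Proof.* Fix the order flow and any sequence of actions that keeps $|I|\le H$ and ends with $I=0$. Resting takers on the same side with the same limit are interchangeable, so we may assume that the one of smallest rank is executed first. Price priority and the uncrossed book then give:

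(P) When a taker is executed, no taker of smaller rank on the same side is resting.

*Step 1: the plan.* For $t\le T+1$, let $f_t$ be the smallest rank of a seller who arrives before round $t$ and is never executed. Put $f_t=1$ if there is none. Define $g_t$ in the same way for buyers. These orders rest simultaneously, so $v(g_t)<s(f_t)$. If one of them is missing, this follows from $V^{\rm sell}>0$ and $V^{\rm buy}<1$. Thus $\gamma=(f_t,g_t)_{t\le T}$ is a plan.

By (P), seller $t$ is eventually executed if and only if $X_t<f_{t+1}$. The same holds for buyer $t$ and $Y_t<g_{t+1}$. Every trade from round $t$ on has its price in $[v(g_t),s(f_t)]$. So, if executed, seller $t$ receives at least $\max\{s(X_t),v(g_t)\}$ and buyer $t$ pays at most $\min\{v(Y_t),s(f_t)\}$. By (1) and $\sum_t(f_t-f_{t+1})\le1$,
$$\mathrm{Rev}\le\sum_{t\le T}\rho(f_t,g_t)+4\Gamma+1.\tag{4}$$

*Step 2: the book cannot store an imbalance.* Among the takers of the first $n$ rounds, let $D_n$ be the number of sellers eventually executed minus the number of buyers eventually executed. Then $D_0=D_T=0$. We claim that
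$$|D_n|\le H+4\Gamma+1\quad\text{for all }n.\tag{5}$$

Let $\varphi_t$ be the largest rank of a seller executed at or after the arrival of seller $t$, or $0$ if there is none. Define $\chi_t$ in the same way for buyers. Both sequences are nonincreasing. By (P), seller $t$ is eventually executed if and only if $X_t\le\varphi_t$, and likewise for buyers. Hence $\widetilde D_n=\sum_{t\le n}(\varphi_t-\chi_t)$ satisfies $|\widetilde D_n-D_n|\le2\Gamma$.

Suppose $\varphi_{n+1}<\varphi_n$. The seller of rank $\varphi_n$ is then executed at or after the arrival of seller $n$, and before that of seller $n+1$. By (P), every seller still resting at the end of round $n$ has rank above $\varphi_n$, and so is never executed. Therefore $D_n$ is at most the inventory at that moment, and $D_n\le H$.

Between consecutive elements of $\{0,T\}\cup\{n:\varphi_{n+1}<\varphi_n\}$, the sequence $\varphi$ is constant. The increments of $\widetilde D$ are then nondecreasing, so $\widetilde D$ is convex there. At both endpoints it is at most $H+2\Gamma$. Thus $D_n\le H+4\Gamma$ for all $n$.

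If $\chi_{n+1}<\chi_n$, the same argument, applied just before buyer $n+1$ arrives, gives $D_n\ge-H-1$. The extra unit accounts for seller $n+1$. While $\chi$ is constant, $\widetilde D$ is concave. This proves (5).

*Step 3: the penalty.* By the description of executed takers in Step 1, $z_n=\sum_{t\le n}(f_t-g_t)$ is within $2\Gamma+1$ of $D_n$. So $|z_n|\le h$ and $|z_T|\le2\Gamma+1$. Resetting $z_T$ to zero shows that $\kappa_h(\gamma)\le2\Gamma+1$. Combine this with (4). ∎

### 5.2 The Revenue Formula

**Theorem 5.2.** *On the good event, for $2\Gamma+2\le H\le T$,*
$$T\Phi^*-6\Gamma\le\mathrm{OPT}_H\le T\Phi^*+O(\sqrt{HT}).$$

*Proof.* For the lower bound, apply Proposition 4.3 to the constant plans $(q,q)$, with $h=0$ and $\alpha=\lceil2\Gamma\rceil$. These strategies use no foresight.

For the upper bound, take $h=H+6\Gamma+2=O(H)$. Applying (3) with $q=\max\{f,g\}$ gives $\rho(f,g)\le\Phi^*+|f-g|$ for every state. Split a plan into blocks of length $b=\lceil\sqrt{hT}\rceil$, the last possibly shorter. By Lemma 4.2(b), a block of length $k$ has value at most
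$$k\Phi^*+\sum|d_t|-\Big|\sum d_t\Big|.$$
The last two terms cancel unless $d$ changes sign in the block. In that case they contribute at most $b$ times the variation of $d$ in the block. The total variation of $d$ is at most $2$. Lemma 4.2(a) now gives $W_h(\mathbf 1,T)\le T\Phi^*+2b+2hT/b$, and Theorem 5.1 concludes the proof. ∎

### 5.3 Unlimited Inventory, Cancellations and Examples

Define
$$\overline\Phi=\inf_{\lambda\in[0,1]}\ \sup_{\text{states }(f,g)}\big[\rho(f,g)+\lambda(f-g)\big]\ \ge\ \Phi^*.$$
We call the market *regular* if $\overline\Phi=\Phi^*$.

**Proposition 5.3.** *Let $\tau\in[T]$, and allow each taker of round $t$ to cancel at any time after round $t+\tau-1$. On the good event, every strategy that ends with zero inventory earns at most $T\overline\Phi+O(\Lambda T/\sqrt\tau)$.*

*Proof.* Fix $\lambda$. The revenue is the sum of $\lambda-\text{price}$ over executed sellers and $\text{price}-\lambda$ over executed buyers. Split the horizon into blocks of $\tau$ rounds, the last possibly shorter. In each block, define $f_t,g_t$ as in Step 1 of Theorem 5.1, using only takers of that block. These orders rest until the block ends, so they define a plan.

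Seller $t$ is executed whenever $X_t<f_{t+1}$. If executed, he receives at least $\max\{s(X_t),v(g_t)\}$, since he trades on arrival when $s(X_t)\le v(g_t)$.

Put $f'_t=\max\{f_t,F(\lambda)\}$ and $g'_t=\max\{g_t,S(\lambda)\}$, so that $v(g'_t)\le\lambda\le s(f'_t)$. The contribution of seller $t$ is at most
$$\big(\lambda-\max\{s(X_t),v(g'_t)\}\big)\,\mathbb I(X_t<f'_{t+1}).$$
For $X_t<f_{t+1}$ this follows from the previous paragraph. For $f_{t+1}\le X_t<F(\lambda)$ the bound is nonnegative, so it holds whether or not he is executed. In the remaining case his limit is at least $\lambda$, and he contributes at most $0$.

Buyers are symmetric. By the good event and (1), the takers of one block contribute at most $\sum_t[\rho(f'_t,g'_t)+\lambda(f'_t-g'_t)]+O(\Lambda\sqrt\tau)$. Sum over the blocks and take the infimum over $\lambda$. ∎

**Uniform valuations.** Here $\rho(f,g)=f(1-f)-(1-g)^2$, so
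$$\rho(f,g)+\tfrac12(f-g)=(1-f)(f-\tfrac12)+(1-g)(g-\tfrac12)\le\tfrac18,$$
with equality at $f=g=3/4$. The market is regular and $\Phi^*=1/8$. The optimal rate is attained by quoting $(1/4,3/4)$ and executing every order that lands inside the spread.

In [KY18], buyers and sellers arrive as independent Poisson processes of unit rate. To embed that model, pair each arrival with a dummy buyer at $0$ or a dummy seller at $1$. For $f,g\le1/2$, the Lagrangian is half the one above, evaluated at $(2f,2g)$. Serving dummies only lowers it. The optimum is therefore $1/16$ per arrival, or $1/8$ per unit time, and the mixed strategy of [KY18] is optimal even among clairvoyant strategies.

**Comparison with a book that does not trade.** The benchmark rate of [MRS26] is $J^*=\sup_{b,a}(a-b)\min\{F(b),S(a)\}$. It can be smaller or larger than $\Phi^*$.

- If all sellers have valuation $1/10$ and buyers are uniform, then $\Phi^*\ge\rho(1,1)=0.4$, while $J^*=0.2025$.
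- If all sellers have valuation $1/2$ and buyers have valuation $1/4$ or $3/4$ with equal probability, then $J^*=1/8$ but $\Phi^*=0$. Indeed, $\rho(q,q)=(1/2-q)/4$ on $[1/2,1)$ and $\rho(1,1)=0$.

The second market is not regular. Playing $(1,1/2)$ for $T/2$ rounds and then $(0,1/2)$ earns about $T/16$, with inventory about $T/4$.

## 6 Learning with LOB Access

### 6.1 Estimating Plans under Truncated Feedback

Suppose Algorithm 1 has run for $N$ rounds. Let $P$ be its last state, and suppose each coordinate of $P$ is $1$ or the rank of a past taker. Sort the ranks as $X_{(1)}<\dots<X_{(N)}<X_{(N+1)}:=1$, and likewise for $Y$.

The *empirical market* has curves $\hat s(u)=s(X_{(\lfloor Nu\rfloor+1)})$ and $\hat v(u)=v(Y_{(\lfloor Nu\rfloor+1)})$. We identify its grid pair $(i/N,k/N)$ with the true pair $(X_{(i+1)},Y_{(k+1)})$. This identification preserves order and prices. Let $\widehat U_h$ and $\widehat W_h$ be the quantities of Definition 4.1 for grid plans in the empirical market. Lemmas 4.4 and 4.5 apply to them.

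**Lemma 6.1.** *The maker can compute $\widehat U_h(\gamma)$ for every grid plan $\gamma\le P$, and can execute such a plan. Let $\varepsilon=6\Lambda/\sqrt N$. On the good event:*

(a) *every grid plan satisfies $|\widehat U_h(\gamma)-U_h(\gamma)|\le\varepsilon|\gamma|$;*

(b) *rounding each coordinate of any plan $\gamma\le P$ up to the nearest sample rank, or to $1$, gives a grid plan $\gamma^\sharp\le P$ with $\widehat U_h(\gamma^\sharp)\ge U_h(\gamma)-\varepsilon|\gamma|$.*

*In particular, $|\widehat W_h(P,k)-W_h(P,k)|\le\varepsilon k$.*

*Proof.* All past bids were at most $v(g_P)$, and all past asks were at least $s(f_P)$. The maker therefore knows $\max\{V_t^{\rm sell},v(g_P)\}$ and $\min\{V_t^{\rm buy},s(f_P)\}$ for $t\le N$. Every state $(f,g)\le P$ satisfies $v(g_P)\le v(g)<s(f)\le s(f_P)$. So these truncated values determine the grid states below $P$ and their empirical value (2). Each threshold is $1$ or the rank of a taker whose valuation she saw, so she can make the comparisons in Algorithm 1.

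At a grid state, the empirical $\rho$ and $d$ are the sample averages of the revenue and net purchase that the state would have scheduled. By (1) and the good event, their errors are at most $4\Lambda/\sqrt N$ and $2\Lambda/\sqrt N$. The Lipschitz property of $\kappa_h$ gives (a). Rounding up leaves the set of served samples unchanged and can only improve the prices, which gives (b). ∎

### 6.2 Our Algorithm

Let $c>0$ be a sufficiently small absolute constant, and set
$$L=\lceil\log_2\log_2T\rceil,\quad\theta=\frac1{3L},\quad h_0=\lceil H+6\Gamma+2\rceil,\quad N_0=\min\{T,\,h_0,\,\lceil(\Lambda T)^{2/3}\rceil\}.$$

> **Algorithm 2: Live Book Market Maker.** All states are played through one run of Algorithm 1, with $\alpha=2h_0+\lceil2\Gamma\rceil$.
>
> Play $\mathbf 1$ for $N_0$ rounds and set $h\leftarrow h_0$. While rounds remain, run the following epoch.
>
> 1. Let $N$ be the number of rounds played and $P$ the last state. Set $n=T-N$, $\varepsilon=6\Lambda/\sqrt N$ and $\ell=\lceil h/\varepsilon\rceil$.
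> 2. If $\ell>c\theta^2n$, play a plan attaining $\widehat W_h(P,n)$ and stop.
> 3. Set $m=\lfloor\theta n/4\rfloor$ and
> $$\mu=\frac{\widehat W_h(P,n-m)-\widehat W_h(P,n-2m)}{m}-\frac{30\varepsilon}{\theta}.$$
> 4. For each level $q\in\{0,1/N,\dots,1\}$, let
> $$M_q(k)=\max\{\widehat U_h(\gamma)-\mu k:\ |\gamma|=k,\ P\wedge q\le\gamma\le P\},$$
> where $P\wedge q$ is taken in empirical coordinates. Call $q$ *sufficient* if $Z_q:=\max_{0\le k\le2\ell}M_q(k)$ is attained at some $k\in[\ell,2\ell]$.
> 5. For the largest sufficient $q$, play a plan $\sigma$ with $|\sigma|\in[\ell,2\ell]$ that attains $Z_q$.
> 6. Replace $h$ by $h'=\lceil(1+\theta)h\rceil+1$.

**Computational complexity.** The empirical penalty is a minimum-cost flow problem with data in $N^{-1}\mathbb Z$, so $z$ can be restricted to that lattice. Each maximization is then a dynamic program over the step, the grid state and $z$. The running time is polynomial in $T$ and $\log(1/\delta)$.

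### 6.3 Theoretical Guarantees of Algorithm 2

The next lemma says that an epoch loses only $O(h/\theta)$, although the value of the remaining horizon is known only to within $\varepsilon n$.

**Lemma 6.2.** *In an epoch that passes line 2, a sufficient level exists. On the good event, if $P'$ is the last state of $\sigma$, then*
$$U_h(\sigma)+W_{h'}(P',n-|\sigma|)\ge W_h(P,n)-O(h/\theta).$$

*Proof.* Since $\ell\le c\theta^2n$, $c$ is small and $\varepsilon\le h$, we have
$$m\ge\theta n/8,\qquad2\ell\le m,\qquad\ell/\theta\le8cm,\qquad h\le\varepsilon\ell\le2h.$$
The constants below do not depend on $c$.

*Step 1: insufficient levels.* Lemma 4.5 applies to $M_q$ on $\{0,\dots,n\}$. Suppose $q$ is insufficient. Then $Z_q$ is attained at some $k_0<\ell$, and $\overline M_q(2\ell)\le Z_q+12h$. By concavity, all slopes of $\overline M_q$ to the right of $2\ell$ are at most $12h/\ell\le12\varepsilon$. Hence
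$$M_q(k)\le Z_q+12h+12\varepsilon k\qquad(0\le k\le n).\tag{6}$$
By line 3, the chord of $M_0$ over $[n-2m,n-m]$ has slope $30\varepsilon/\theta$. The corresponding chord of $\overline M_0$ has slope at least $30\varepsilon/\theta-12h/m>12\varepsilon$. So level $0$ is sufficient. This step does not use the good event.

*Step 2: a reference plan.* Let
$$\mu^*=\frac{W_h(P,n-m)-W_h(P,n-2m)}m.$$
By Lemma 6.1, the empirical chord slope differs from $\mu^*$ by at most $2\varepsilon n/m\le16\varepsilon/\theta$. Therefore
$$14\varepsilon\le\mu^*-\mu\le46\varepsilon/\theta.\tag{7}$$
Define the *surplus* $\pi(\gamma)=U_h(\gamma)-\mu^*|\gamma|$. Let $G$ be its supremum over plans $\gamma\le P$ of length at most $n$, so that $W_h(P,n)\le\mu^*n+G$.

The function $W_h(P,k)-\mu^*k$ takes the same value at $n-2m$ and $n-m$. By Lemma 4.5, its concave majorant has a chord of absolute slope at most $12h/m$ over this window. Outside the window, the function thus exceeds the common value by at most $12h+12hn/m=O(h/\theta)$. So there is a plan $\gamma^\circ\le P$ with
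$$n-2m\le|\gamma^\circ|\le n-m,\qquad\pi(\gamma^\circ)\ge G-O(h/\theta).$$

*Step 3: little of the reference plan is forfeited.* Let $q$ be the level chosen in line 5, and let $Q$ be the true pair identified with $P\wedge q$. Write $\gamma^\circ=\gamma^{\rm up}\gamma^{\rm low}$, where $\gamma^{\rm low}$ consists of the states that are at most $Q$. Put $a=|\gamma^{\rm up}|$. We claim that
$$\pi(\gamma^{\rm up})\le Z_q+18h-\varepsilon a.\tag{8}$$
If $a=0$, this holds because $Z_q\ge M_q(0)=0$.

Otherwise, every state of $(\gamma^{\rm up})^\sharp$ is below $P$ but not below $Q$. Its empirical height is therefore at least $q^+=q+1/N$. The level $q^+$ is insufficient, and $Z_{q^+}\le Z_q$. Apply in turn Lemma 6.1(b), Lemma 4.4 at level $q^+$ in the empirical market, and (6):
$$U_h(\gamma^{\rm up})-\mu a\le\varepsilon a+6h+M_{q^+}(a)\le Z_q+18h+13\varepsilon a.$$
The left inequality of (7) gives (8).

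Lemma 6.1(a) and the right inequality of (7) give $\pi(\sigma)\ge Z_q-O(h/\theta)$. Lemma 4.2(a) gives $\pi(\gamma^{\rm up})+\pi(\gamma^{\rm low})\ge\pi(\gamma^\circ)-2h$. Together with (8), these yield, for an absolute constant $C$,
$$\pi(\sigma)+\pi(\gamma^{\rm low})\ge G+\varepsilon a-Ch/\theta.\tag{9}$$

Since $\sigma\ge Q\ge\gamma^{\rm low}$, the concatenation $\sigma\gamma^{\rm low}$ is a plan below $P$. Its length is at most $2\ell+n-m\le n$, so the left side of (9) is at most $G$. It follows that $a\le C\ell/\theta\le m$, provided $c\le1/(8C)$. Also, $\pi(\sigma)\le G$ and (9) imply $\pi(\gamma^{\rm low})\ge-Ch/\theta$.

*Step 4: filling the horizon.* We now have $n-3m\le|\gamma^{\rm low}|\le n-m\le n-|\sigma|$. Hence $r=(n-|\sigma|)/|\gamma^{\rm low}|$ lies in $[1,1+\theta]$. Since $\gamma^{\rm low}\le P'$, Lemma 4.2(c) gives
$$W_{h'}(P',n-|\sigma|)\ge\mu^*(n-|\sigma|)+r\pi(\gamma^{\rm low})-3\ge\mu^*(n-|\sigma|)+\pi(\gamma^{\rm low})-Ch-3.$$
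Add $U_h(\sigma)$ and use (9). The sum is at least $\mu^*n+G-O(h/\theta)$, which proves the lemma. ∎

**Theorem 6.3.** *Let $1\le H\le T$. Algorithm 2 always keeps $|I|\le2H+14\Gamma+8$ and ends with zero inventory. With probability at least $1-\delta$,*
$$\mathrm{Rev}\ge\max\{\mathrm{OPT}_H,\,T\Phi^*\}-O\Big(\Gamma+L^2\min\{H+\Gamma,\,(\Lambda T)^{2/3}\}\Big).$$

*Proof.* The states played form a single plan $\gamma$, so the inventory claims follow from Proposition 4.3.

Since $h\ge6\Gamma$, every epoch has $\ell\ge\sqrt{TN}$. After $j$ epochs that pass line 2, we thus have $N\ge T^{1-2^{-j}}$. After $L$ such epochs $N\ge T/2$, and the next epoch stops at line 2. Throughout, $h\le(1+\theta)^L(h_0+2L)\le2h_0$.

Work on the good event. Deleting the first $N_0$ states of a plan lowers its value by at most $2N_0$. Indeed, the sum of $\rho$ falls by at most $N_0$, and $|z_{N_0}|$ is at most $N_0$ plus the deleted penalty terms. The initial phase has value at least $-N_0$ and leaves the state at $\mathbf 1$. It therefore loses at most $3N_0$.

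By Lemma 6.2, the epochs that pass line 2 lose $O(Lh_0/\theta)$ in total. By Lemma 6.1, the last epoch loses at most $2\varepsilon n\le2\varepsilon\ell/(c\theta^2)=O(h_0/\theta^2)$. Telescoping and using Lemma 4.2(a),
$$U_{2h_0}(\gamma)\ge W_{h_0}(\mathbf 1,T)-O(L^2h_0).$$

Suppose now that $h_0>(\Lambda T)^{2/3}$. The first epoch, if there is one, has $\ell\ge T/6$ and stops at line 2. The total loss is then at most $3N_0+12(\Lambda T)^{2/3}=O((\Lambda T)^{2/3})$.

Finally, $\mathrm{Rev}\ge U_{2h_0}(\gamma)-6\Gamma$ by Proposition 4.3. Constant plans give $W_{h_0}(\mathbf 1,T)\ge T\Phi^*$, and Theorem 5.1 gives $W_{h_0}(\mathbf 1,T)\ge\mathrm{OPT}_H-6\Gamma-2$. ∎

**Corollary 6.4.** *With $H=1$, Algorithm 2 has $\widetilde O(\sqrt T)$ inventory. With probability at least $1-\delta$ it earns at least $T\Phi^*-\widetilde O(\sqrt T)$ and, if the market is regular, has $\widetilde O(\sqrt T)$ regret against a clairvoyant with unlimited inventory.*

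*Proof.* Combine Theorem 6.3 with Proposition 5.3 for $\tau=T$. ∎

### 6.4 Lower Bound

**Theorem 6.5.** *There is a constant $C$ such that the following holds for all large $T$ and all $H\ge1$. Consider any online algorithm that ends with zero inventory. It may hold unlimited inventory and observe all past valuations.*

(a) *In some market, $\mathbb E[R_T]=\Omega(\sqrt T)$.*

(b) *If $H\ge C\sqrt T\log^{3/2}T$, then in some market $\mathbb E[R_T]=\Omega(\min\{H,T^{2/3}\})$.*

*Proof.* In all our markets, sellers are *low* ($1/4$) or *middle* ($1/2$), and buyers are *low* ($1/4$) or *high* ($3/4$). Let $n_{\rm low}(t)$, $n_{\rm mid}(t)$ and $n_{\rm high}(t)$ count the low sellers, middle sellers and high buyers of the first $t$ rounds. Let $K$ be the number of buyers who pay more than $1/2$, and let $B$ be the number of executed middle sellers.

Equally many buyers and sellers are executed. Measuring prices from $1/4$ and from $1/2$, respectively, gives
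$$4\,\mathrm{Rev}\le n_{\rm high}(T)+K-B,\qquad4\,\mathrm{Rev}\le n_{\rm low}(T)+K.\tag{10}$$

(a) Each round is *good*, with valuations $(1/4,3/4)$, or *bad*, with valuations $(1/2,1/4)$, with equal probability. Let $n_g$ and $n_b$ count these rounds. The constant plans $(1/2,1/2)$ and $\mathbf 1$ both keep $|I|\le1$. They show that $4\,\mathrm{OPT}_H\ge n_g+(n_g-n_b)^+$.

Call a good round *clear* if no middle seller rests when its buyer arrives. Let $K'$ be the number of clear rounds, and let $t^*$ be the last one, or $0$ if there is none. Then $K\le K'$ and $B\ge n_{\rm mid}(t^*)$.

Let $e_t$ indicate that the last good round before $t$ exists and was clear. This is determined before round $t$, so $\sum_te_t\mathbb I(t\text{ good})$ and $\sum_te_t\mathbb I(t\text{ bad})$ have equal means. The first sum is at least $K'-1$. The second is at most $n_{\rm mid}(t^*)$ plus the length of the longest run of bad rounds. Hence $\mathbb E[K-B]\le O(\log T)$, and (10) gives
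$$4\,\mathbb E[R_T]\ge\mathbb E[(n_g-n_b)^+]-O(\log T)=\Omega(\sqrt T).$$

(b) Take $\delta=1/T$, $\Delta=\lfloor\min\{H,T^{2/3}\}/30\rfloor$ and $\eta=\Delta/T$. Sellers are low with probability $1/3$. Independently, buyers are high with probability $p$, where $p=1/3$ in market $0$ and $p=1/3+\eta$ in market $1$. We work on the good event, whose complement changes the expectations by $O(1)$.

*The benchmark.* From (2),
$$\rho(f,p)+\frac{f-p}2=\frac1{12}\quad\text{for }\tfrac13\le f<1,\qquad\rho(1,p)+\frac{1-p}2=\frac1{12}+\frac p4.$$
In market $0$, play $(1/3,1/3)$ throughout. In market $1$, play $(1,p)$ for $\Delta$ rounds and then $(f,p)$, where $f=p-\eta(1-p)/(1-\eta)\ge1/3$. The partial sums of $d_t$ stay in $[0,\Delta]$ and end at $0$. For large $C$, Proposition 4.3 applies within the limit $H$. It shows that $4\,\mathrm{OPT}_H$ is at least $T/3-O(\Gamma)$ in market $0$, and at least $(T+\Delta)/3-O(\Gamma)$ in market $1$.

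*The learner.* Let $t^*$ be the last round in which a buyer pays more than $1/2$, or $0$ if there is none. No seller rests at that moment, so $B\ge n_{\rm mid}(t^*)$. Also $K\le n_{\rm high}(t^*)\le pt^*+\Gamma$. The first bound in (10) gives
$$4\,\mathrm{Rev}\le pT-(2/3-p)\,t^*+3\Gamma.\tag{11}$$

Let $K_0\in[0,6\Delta]$ count the buyers who pay more than $1/2$ during the first $6\Delta$ rounds. In market $0$, (11) gives $4\,\mathrm{Rev}\le T/3-K_0+4\Gamma$. In market $1$, we have $4\,\mathrm{Rev}\le T/3+K_0+3\Gamma$. This follows from (11) and $p\le1/2$ if $t^*>6\Delta$, and from the second bound in (10) otherwise. Therefore
$$4\big(\mathbb E_0[R_T]+\mathbb E_1[R_T]\big)\ge\Delta/3-\big(\mathbb E_1[K_0]-\mathbb E_0[K_0]\big)-O(\Gamma).$$

The variable $K_0$ depends only on the first $6\Delta$ rounds and the algorithm's randomness. The relative entropy per round is at most $9\eta^2/2$. By Pinsker's inequality,
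$$\mathbb E_1[K_0]-\mathbb E_0[K_0]\le6\Delta\sqrt{13.5\,\Delta^3/T^2}\le\Delta/6.$$
In one of the two markets, the expected regret is thus at least $\Delta/48-O(\Gamma)$. This is $\Omega(\Delta)$ when $C$ and $T$ are large. ∎

## 7 Final Discussion

Price priority reduces every strategy in a live book, including a clairvoyant one, to a monotone plan. This determines the optimal revenue, and it lets a learner approach the hindsight optimum at the rate $\widetilde\Theta(\sqrt T+\min\{H,T^{2/3}\})$. Since the lower bound allows full feedback, the term $\min\{H,T^{2/3}\}$ is due to irreversibility and not to truncated observations.

### 7.1 Open Problems

- Our learner may hold $2H+\widetilde O(\sqrt T)$ units. What is the optimal regret if she must respect exactly the limit $H$ of the benchmark?
- Proposition 5.3 bounds the revenue when takers cancel. What is the exact optimum for a fixed order lifetime?
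- As in [KY18, MRS26], our takers do not adjust their limits to the maker's policy. The optimal strategies rely on this, because they execute some orders at a loss. What can be earned against strategic takers?

## Appendix A: Technical Lemmas

Sharper discrepancy bounds for monotone regions are known from up-right matching [Sho86, LS89]. The following elementary argument suffices here.

*Proof of Proposition 3.2.* Let $\beta=\log(4T^3/\delta)$. By Bernstein's inequality, a binomial variable with mean $\nu$ is within $\sqrt{2\nu\beta}+\beta$ of $\nu$ with probability at least $1-2e^{-\beta}$. Apply this, on each side of the market, to the number of ranks from an interval of rounds that fall in a dyadic interval of length $2^{-k}$, where $2^k<2\sqrt T$. There are at most $2T^3$ such counts, so all the bounds hold with probability at least $1-\delta$.

Fix an interval of $n$ rounds and nonincreasing initial segments $A_t$. Let $k_*$ be the least integer with $2^{k_*}\ge\sqrt n$. Rounding all endpoints up, or all down, to multiples of $2^{-k_*}$ sandwiches the count. It changes $\sum_t|A_t|$ by at most $\sqrt n$.

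A rounded segment $[0,x_t)$ is the disjoint union of the intervals $[(j-1)2^{-k},j2^{-k})$ for which $0\le k\le k_*$ and $j=\lfloor2^kx_t\rfloor$ is odd. By monotonicity, the rounds that use a given $(k,j)$ form an interval, of length $n_{k,j}$ say, and $\sum_jn_{k,j}\le n$. By Cauchy–Schwarz, level $k$ contributes a deviation of at most
$$\sum_j\Big(\sqrt{2n_{k,j}2^{-k}\beta}+\beta\Big)\le\sqrt{2n\beta}+2^k\beta.$$
The total is at most $(k_*+1)\sqrt{2n\beta}+4\beta\sqrt n+\sqrt n$, which is at most $\Lambda\sqrt n$ for large $C_0$. ∎
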